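\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\newcommand{\sat}{\operatorname{sat}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\I}{\mathbb I}
\newcommand{\R}{\mathbb R}
\begin{document}

\title{Bidirectional Constraint Modification for Saturated BIBS Plants: A Short Proof of the Stability Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article gives a short proof of the stability theorem of Ni, Huang, Rovithakis and Yan for prescribed performance control of input-saturated, bounded-input bounded-state (BIBS) stable MIMO strict-feedback systems. Under their assumptions and their two parameter conditions, the modified performance constraints hold and all closed-loop signals are bounded. The proof regards the control law as a static map and differentiates along solutions only the distance of the last error to its boundary. The two conditions bound the last modification weight from opposite sides. We show that they can be met together if the weights are chosen successively and the tightening gain is small. A third-order linear example shows that tuning the last weight alone need not suffice.
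\end{abstract}

\section{Introduction}
Keeping a tracking error within prescribed bounds may require more effort than an actuator can deliver. Prescribed performance control (PPC) \cite{BR} and funnel control \cite{IRS} enforce such bounds with a feedback that grows without limit near the boundary. Under input saturation, the error can therefore reach a point where the controller is undefined.

One remedy is to modify the reference \cite{FR}. Another is to widen the bounds during saturation \cite{Yong,Berger1,TB,Berger2,Gk}. Ni, Huang, Rovithakis and Yan \cite{Ni} recently proposed a scheme in which one scalar signal both widens and tightens all the constraints of a high-order MIMO design. Their main result, \cite[Theorem 1]{Ni}, establishes the modified constraints and closed-loop boundedness for BIBS stable plants under two parameter conditions.

The proof in \cite{Ni}, which is the only one we know of, takes more than forty numbered displays. It rewrites the plant in normalized errors and excludes three kinds of escape by contradiction. The last of these arguments needs recursive estimates of the time derivatives of all virtual controls and four nested time intervals. The difficulty is that these derivatives contain the saturation deficiency, which is not yet known to be bounded.

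Our contributions, all under Assumptions 1--3 below, are as follows. \textit{First}, we give a \textit{short proof} of the theorem for every order and every number of inputs (Theorem~1). The partial derivatives of the virtual controls can be bounded before any solution is considered. One application of the chain rule then keeps the last error away from its boundary. The resulting criterion accepts every weight that the threshold of \cite{Ni} accepts. \textit{Second}, we show that the two parameter conditions are \textit{compatible} when the weights are chosen successively and the tightening gain is small (Theorem~2). \textit{Third}, we give a \textit{third-order example} in which no value of the last weight works. Theorem~1 does not depend on these two additions.

Several ingredients come from \cite{Ni}: the lower bound on the modification signal, the fact that a large signal ends saturation, the bound on a virtual control obtained from the next constraint, and the dominance of the deficiency near the boundary. Comparing an error directly with its boundary is customary in funnel control; see, e.g., Step 5 in the proof of \cite[Theorem 3.1]{Berger2}.

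\textit{Notation:} $\I_a^b:=\{a,\dots,b\}$. The Euclidean norm and the $1$-norm are $\|\cdot\|$ and $\|\cdot\|_1$. Unless stated otherwise, $i\in\I_1^n$ indexes the design steps and $j\in\I_1^m$ the channels.

\section{Problem Statement}
\subsection{System Description}
As in \cite{Ni}, the plant is
\begin{align}
\dot x_i&=f_i(\tilde x_i,t)+g_i(\tilde x_i,t)x_{i+1},\quad i\in\I_1^{n-1}\notag\\
\dot x_n&=f_n(\tilde x_n,t)+g_n(\tilde x_n,t)\sat(u),\quad y=x_1 \label{sys}
\end{align}
where $x_i,u\in\R^m$ and $\tilde x_i:=[x_1^\top,\dots,x_i^\top]^\top$. We write $x:=\tilde x_n$ and fix $x(0)$. The map $\sat$ clips $u_j$ to $[-\bar u_j,\bar u_j]$, with $\bar u_j>0$. The unknown functions $f_i$ and $g_i$ take values in $\R^m$ and $\R^{m\times m}$. They are locally Lipschitz in the state and piecewise continuous in time.

\textit{Assumption 1:} The plant is BIBS stable \cite{BM}: for every $R>0$ there is $S>0$ such that an initial state and an applied input bounded in norm by $R$ give $\|x(t)\|\le S$ for all $t\ge0$.

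\textit{Assumption 2:} There are continuous functions $\bar f_i,\bar g_i$ with $\|f_i(\tilde x_i,t)\|\le|\bar f_i(\tilde x_i)|$ and $\|g_i(\tilde x_i,t)\|\le|\bar g_i(\tilde x_i)|$ for all $\tilde x_i$ and $t\ge0$.

\subsection{Control Objective}
The output is to follow a reference $y_d:\R_{\ge0}\to\R^m$.

\textit{Assumption 3:} The reference is bounded and differentiable, with a bounded, piecewise continuous derivative.

\textit{Control Problem:} Ensure that the closed-loop solution exists for all $t\ge0$, that all closed-loop signals are bounded, and that
\begin{equation}
|x_{1,j}(t)-y_{d,j}(t)|<\rho_{1,j}(t)+\frac{c_{1,j}}{\mu}\sigma(t) \label{PC}
\end{equation}
for all $j$ and $t\ge0$. The quantities on the right are specified next.

\section{Controller Design}\label{sec:ctrl}
This section recalls the controller of \cite{Ni}.

\subsection{Modification Mechanism}
Given $\beta,\mu,\gamma,\hat u>0$, the modification signal obeys
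\begin{equation}
\dot\sigma=-\beta\sigma+\mu\|\Delta u\|_1+\gamma\Delta\hat u,\quad\sigma(0)=0 \label{sig}
\end{equation}
where $\Delta u:=\sat(u)-u$ is the saturation deficiency and $\Delta\hat u:=\min\{\|u\|_1-\hat u,0\}\in[-\hat u,0]$. We call $\gamma$ the tightening gain and put $\underline\sigma:=-\gamma\hat u/\beta$.

\subsection{Control Scheme}
Let $T:(-1,1)\to\R$ be a continuously differentiable bijection with $T(0)=0$ and $T'>0$. Every mapping function allowed in \cite{Ni} is of this kind. Take gains $k_i>0$ and weights $c_{i,j}>0$, and put $\eta_{i,j}:=c_{i,j}/\mu$. Starting from $\alpha_{0,j}:=y_{d,j}$, step $i$ defines
\begin{align}
z_{i,j}&:=x_{i,j}-\alpha_{i-1,j},& r_{i,j}&:=\rho_{i,j}+\eta_{i,j}\sigma\notag\\
\xi_{i,j}&:=z_{i,j}/r_{i,j},&\alpha_{i,j}&:=-k_iT(\xi_{i,j}) \label{law}
\end{align}
where the second line requires $|z_{i,j}|<r_{i,j}$. The control input is $u_j:=\alpha_{n,j}$.

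The performance functions $\rho_{i,j}$ are differentiable, have bounded, piecewise continuous derivatives, and satisfy $0<\rho_{i,j,\infty}\le\rho_{i,j}(t)\le\bar\rho_{i,j}$ and $\rho_{i,j}(0)>|z_{i,j}(0)|$. The last requirement does not involve the weights, because $\sigma(0)=0$.

\subsection{The Control Law as a Static Map}
Collect $x$, $y_d$ and all $\rho_{i,j}$ in one vector $p$. Since $\sat(u)$ is bounded, Assumptions 1 and 3 give a constant $X>0$, independent of all design parameters, such that $p(t)$ stays in the box
\[
P:=\{p:\ |x_{i,j}|,|y_{d,j}|\le X,\ \rho_{i,j,\infty}\le\rho_{i,j}\le\bar\rho_{i,j}\ \ \forall i,j\}.
\]
By (\ref{sys}) and Assumption 2, $\dot x$ is then bounded, and hence so is $\dot p$.

We regard the quantities in (\ref{law}) as functions of the independent variables $(p,\sigma)$, and write $\nabla=(\partial_p,\partial_\sigma)$. For $i\in\I_0^n$, the function $\alpha_{i,j}$ is continuously differentiable on a neighborhood of
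\[
E_{i,j}:=\{(p,\sigma)\in P\times[\underline\sigma,\infty):\ |z_{l,j}|<r_{l,j}\ \ \forall l\in\I_1^i\}.
\]

\section{Stability Analysis}
The first assertion below is \cite[Theorem 1]{Ni}. The two numbered statements imply it and identify the threshold.

\textit{Theorem 1:} Let Assumptions 1--3 hold, and apply the controller of Section \ref{sec:ctrl} to (\ref{sys}) with parameters such that
\begin{equation}
c_{i,j}\gamma\hat u<\mu\beta\rho_{i,j,\infty},\quad\forall i\in\I_1^n,\ \forall j\in\I_1^m. \label{c1}
\end{equation}
There are constants $K_{n-1,j}>0$, independent of $c_{n,1},\dots,c_{n,m}$, such that the control problem is solved whenever, in addition,
\begin{equation}
c_{n,j}>K_{n-1,j},\quad\forall j\in\I_1^m. \label{c2}
\end{equation}
More precisely, consider the inequalities
\begin{equation}
-\mu\sgn(z_{n,j})\,\partial_\sigma\alpha_{n-1,j}\le K_{n-1,j},\quad\forall j\in\I_1^m \label{K}
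\end{equation}
along the maximal closed-loop solution.
\begin{enumerate}
\item One choice of constants $K_{n-1,j}>0$ satisfies (\ref{K}) for all $c_{n,1},\dots,c_{n,m}$ allowed by (\ref{c1}).
\item For any constants satisfying (\ref{K}), condition (\ref{c2}) implies that the control problem is solved.
\end{enumerate}

\textit{Proof:} We bound in turn the static map, the signal $\sigma$, and the last error. The index $j$ is omitted when one channel is considered. By (\ref{c1}), we have $r_i\ge\underline r_i:=\rho_{i,\infty}+\eta_i\underline\sigma>0$ on $P\times[\underline\sigma,\infty)$.

\textbf{Stage I:} For each $i\in\I_1^n$, the function $\alpha_i$ is defined for all $p\in P$ when $\sigma$ is large, and
\begin{equation}
\sup_{p\in P}|\alpha_i(p,\sigma)|\to0\quad\text{as }\sigma\to\infty. \label{lim}
\end{equation}
This follows by induction on $i$, since $z_i$ stays bounded while $r_i\to\infty$.

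We claim that $\nabla\alpha_i$ is bounded on $E_{i+1}$ for each $i\in\I_0^{n-1}$. This is clear for $\alpha_0=y_d$. For $i\ge1$, (\ref{lim}) gives $\sigma_i>0$, independent of the steps after the $i$th, such that $|\alpha_i|\le1$ for $\sigma\ge\sigma_i$. Using $|x_{i+1}-\alpha_i|<r_{i+1}$ for $\sigma\le\sigma_i$, we get
\begin{equation}
|\alpha_i|\le\max\{1,\,X+\bar\rho_{i+1}+\eta_{i+1}\sigma_i\}\quad\text{on }E_{i+1}. \label{alpha}
\end{equation}
Thus $\xi_i=T^{-1}(-\alpha_i/k_i)$ lies in a compact subset of $(-1,1)$, on which $T'$ is bounded. The vectors $\nabla x_i$ and $\nabla r_i$ are constant and $E_{i+1}\subset E_i$, so the claim follows by induction from
\begin{equation}
\nabla\alpha_i=\frac{k_iT'(\xi_i)}{r_i}\big(\nabla\alpha_{i-1}-\nabla x_i+\xi_i\nabla r_i\big). \label{grad}
\end{equation}
The last weight enters these bounds only through $\eta_n$ in (\ref{alpha}), where (\ref{c1}) lets us replace $\eta_n$ by $\beta\rho_{n,\infty}/(\gamma\hat u)$. Hence $\mu|\partial_\sigma\alpha_{n-1}|$ has a bound on $E_n$ that is independent of the last weights.

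\textbf{Stage II:} Let $\mathcal D$ be the set of $(t,x,\sigma)$ with $t\ge0$ at which $|z_{i,j}|<r_{i,j}$ for all $i,j$. It is relatively open and contains the initial point. On $\mathcal D$, the right-hand sides of (\ref{sys}) and (\ref{sig}) are locally Lipschitz in $(x,\sigma)$ and piecewise continuous in $t$. By the existence and continuation theorem \cite[Section I.5]{Hale}, there is a unique maximal solution on an interval $[0,t_{\max})$, and if $t_{\max}<\infty$, its graph lies in no compact subset of $\mathcal D$.

From $\dot\sigma\ge-\beta\sigma-\gamma\hat u$ we get $\sigma\ge\underline\sigma$. So $(p(t),\sigma(t))\in E_{n,j}$ for all $j$, and Stage I proves statement 1). By (\ref{lim}) with $i=n$, there is $\bar\sigma>0$ such that $\sigma\ge\bar\sigma$ implies $\Delta u=0$, and hence $\dot\sigma<0$. Therefore $\sigma\le\bar\sigma$ on $[0,t_{\max})$.

\textbf{Stage III:} Assume (\ref{c2}) and (\ref{K}). Fix a channel and consider the locally absolutely continuous function $V:=r_n-|z_n|>0$. At almost every time at which $z_n\ne0$, the chain rule gives
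\begin{equation}
\dot V=\big(\eta_n+\sgn(z_n)\,\partial_\sigma\alpha_{n-1}\big)\dot\sigma+w \label{dV}
\end{equation}
with $w:=\dot\rho_n-\sgn(z_n)(\dot x_n-\partial_p\alpha_{n-1}\,\dot p)$. By Stage I and the boundedness of $\dot p$, there is $L>0$ with $|w|\le L$. The coefficient of $\dot\sigma$ is at least $\delta:=(c_n-K_{n-1})/\mu>0$. Moreover, (\ref{sig}) gives
\begin{equation}
\dot\sigma\ge\mu\big(k_n|T(\xi_n)|-\bar u\big)-\beta\bar\sigma-\gamma\hat u. \label{fast}
\end{equation}
Since $|\xi_n|\ge1-V/\underline r_n$, the right-hand side tends to $+\infty$ as $V\to0$. We can therefore fix $\varepsilon\in(0,V(0))$ such that $V\le\varepsilon$ implies $z_n\ne0$ and $\dot\sigma\ge L/\delta$. By (\ref{dV}), $\dot V\ge0$ at almost every time at which $V\le\varepsilon$. Hence $V\ge\varepsilon$ on $[0,t_{\max})$, and so $|\xi_n|\le1-\varepsilon/(\bar\rho_n+\eta_n\bar\sigma)$.

Together with (\ref{alpha}), this keeps every $\xi_{i,j}$ in a compact subset of $(-1,1)$. Also $x$ and $\sigma$ are bounded and $r_{i,j}\ge\underline r_{i,j}$. If $t_{\max}$ were finite, the graph would lie in a compact subset of $\mathcal D$, so $t_{\max}=\infty$. All signals in (\ref{sys}), (\ref{sig}) and (\ref{law}) are bounded, and $|z_{1,j}|<r_{1,j}$ is (\ref{PC}). \hfill$\blacksquare$

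\textit{Remark 1:} The threshold constructed in \cite{Ni} satisfies (\ref{K}). Indeed, the $\sigma$-component of (\ref{grad}) reads
\begin{equation}
\mu\,\partial_\sigma\alpha_i=\frac{k_iT'(\xi_i)}{r_i}\big(\mu\,\partial_\sigma\alpha_{i-1}+c_i\xi_i\big). \label{rec}
\end{equation}
Suppose that $|\xi_i|\le\bar\xi_i$ and $T'(\xi_i)\le D_i$ along the solution for $i<n$. Then $\mu|\partial_\sigma\alpha_i|\le K_i$, where $K_0:=0$ and $K_i:=k_iD_i(K_{i-1}+c_i\bar\xi_i)/\underline r_i$. These are the constants of \cite{Ni}, so statement 2) covers every weight accepted there. In \cite{Ni}, however, $\bar\xi_{n-1}$ comes from an estimate that contains $\eta_n\bar\sigma$. Independence of $c_n$ therefore needs an argument, which Stage I supplies.

\textit{Remark 2:} In Theorem~1, the uniformity of the bound in Assumption 1 is needed only for statement 1). If each bounded input is merely known to produce a bounded state, statement 2) holds with the same proof, with $X$ taken from the solution at hand.

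Conditions (\ref{c1}) and (\ref{c2}) confine $c_{n,j}$ to an interval. Neither \cite[Theorem 1]{Ni} nor Theorem~1 asserts that this interval is nonempty, and an excessive threshold would make the first assertion vacuous. This is why we have specified the threshold through (\ref{K}). The sign in (\ref{K}) also shows how to make the interval nonempty. For $i\in\I_0^{n-1}$, define
\[
\kappa_{i,j}:=\sup_{E_{i,j}}\big(-\mu\sgn(z_{i+1,j})\,\partial_\sigma\alpha_{i,j}\big).
\]
Evaluation at $x=0$, $y_d=0$, $\sigma=0$ shows that $\kappa_{i,j}\in[0,\infty]$. Also $\kappa_{0,j}=0$, and $\kappa_{i,j}$ does not depend on the gains, weights or performance functions of the steps after the $i$th.

\textit{Theorem 2:} Let Assumptions 1--3 hold, and fix any $T$, $k_i$, $\rho_{i,j}$, $\beta$, $\mu$ and $\hat u$ as in Section \ref{sec:ctrl}.
\begin{enumerate}
\item Let $i\in\I_1^{n-1}$. If (\ref{c1}) holds for steps $1,\dots,i$ and $c_{i,j}>\kappa_{i-1,j}$, then $\kappa_{i,j}<\infty$.
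\item There exist weights $c_{i,j}$ and a gain $\gamma>0$ such that
\begin{equation}
\kappa_{i-1,j}<c_{i,j}<\frac{\mu\beta\rho_{i,j,\infty}}{\gamma\hat u},\quad\forall i,j. \label{window}
\end{equation}
Every such choice solves the control problem.
\end{enumerate}

\textit{Proof:} 1) Omit $j$, and choose $\theta\in(0,1)$ with $c_i\theta\ge\kappa_{i-1}$ and $k_i|T(\pm\theta)|>X$. Stage I, applied to the first $i$ steps, bounds $\partial_\sigma\alpha_{i-1}$ on $E_i$. Hence (\ref{rec}) is bounded on the part of $E_i$ where $|\xi_i|\le\theta$.

On the rest of $E_i$ we have $|\alpha_i|>X\ge|x_{i+1}|$, so $z_{i+1}$, $-\alpha_i$ and $z_i$ have a common sign $s$. Then
\[
s\big(\mu\,\partial_\sigma\alpha_{i-1}+c_i\xi_i\big)\ge-\kappa_{i-1}+c_i\theta\ge0,
\]
and (\ref{rec}) gives $-s\,\partial_\sigma\alpha_i\le0$. Thus $\kappa_i<\infty$.

2) Start with any $\gamma>0$. For $i=1,\dots,n$ in turn, choose $c_{i,j}>\kappa_{i-1,j}$ for all $j$, and then decrease $\gamma$ until (\ref{c1}) holds for step $i$. Decreasing $\gamma$ shrinks the sets $E_{l,j}$ and leaves the maps (\ref{law}) unchanged, so the inequalities already obtained persist. By 1), the next threshold is finite. This yields (\ref{window}).

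Finally, under (\ref{window}), the solution stays in $E_{n,j}\subset E_{n-1,j}$ by Stage II. Statement 2) of Theorem~1 applies with any $K_{n-1,j}\in(\kappa_{n-1,j},c_{n,j})$. \hfill$\blacksquare$

\textit{Remark 3:} For $n\le2$, (\ref{window}) has no lower bound on a weight other than the last, apart from positivity. For $n\ge3$, it also bounds the intermediate weights from below. The thresholds depend on the plant only through $X$, so computing them requires a known state bound.

\section{Example}
It is stated in \cite[Remark 5]{Ni} that (\ref{c2}) can always be met by enlarging $c_{n,j}$. We show that, for $n=3$, enlarging the last weight need not solve the control problem. Take $m=1$, $\bar u=1$, $y_d=0$ and
\[
\dot x_1=-x_1+x_2,\quad\dot x_2=-x_2+x_3,\quad\dot x_3=-x_3+\sat(u)
\]
with $x(0)=[-1,22,0]^\top$. This plant is linear and exponentially stable, so Assumptions 1--3 hold. Let $T(\xi)=\ln\frac{1+\xi}{1-\xi}$, $k_1=20$, $c_1=c_2=\mu$ and $\rho_1(t)=\rho_2(t)=1+e^{-t}$. The initial errors are admissible, since $|z_1(0)|=1<2$ and $|z_2(0)|=|22-20\ln3|<2$.

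We claim that $t_{\max}\le1/20$ for \emph{every} choice of $k_2$, $k_3$, $c_3$, $\rho_3$, $\beta$, $\mu$, $\gamma$ and $\hat u$ allowed in Section \ref{sec:ctrl}.

Suppose that the solution exists on $[0,1/20]$. On this interval $|x_3|\le1$, so $x_2\ge23e^{-t}-1>20$. Hence $\dot x_1>20$ as long as $x_1\le0$, and $x_1$ increases from $-1$ to reach $0$ at some $t_1<1/20$. If $\sigma(t)=2$ for some $t\le t_1$, then at that time $\xi_1\ge-1/3$ and $\alpha_1\le20\ln2<14$. This gives $z_2>6>4\ge r_2$, which is impossible. By continuity, $\sigma(t_1)<2$. But $\alpha_1(t_1)=0$, so $z_2(t_1)>20>4>r_2(t_1)$, which is again impossible. This proves the claim.

Condition (\ref{c1}) holds here for any given $c_3$ once $\gamma$ is small. So in this example every valid threshold in Theorem~1, however it is obtained, is at least the upper limit $\mu\beta\rho_{3,\infty}/(\gamma\hat u)$ set by (\ref{c1}). In particular, the lower bounds on the intermediate weights cannot be deleted from (\ref{window}).

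\section{Conclusion}
For BIBS stable plants, the stability theorem of \cite{Ni} follows from a bound on the gradient of the static control law and one differential inequality per channel. The same gradient formula shows that the two parameter conditions can be met by choosing the weights successively and reducing the tightening gain. Already at order three, adjusting only the last weight can fail.

\end{document}
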